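# MAXIMUM LIKELIHOOD SPLINE SMOOTHING WITH AN ESTIMATED ORDER: SHARP COMPARISONS WITH THE ORACLE

Claude

*Autonomous unpublished manuscript*

When the order of a smoothing spline is fixed, choosing its smoothing parameter by maximum likelihood can inflate the risk by a power of the sample size $n$. This paper determines how much can be lost when the order is estimated as well. In the Gaussian sequence model with known variance, let $\rho_n$ be the risk of the resulting estimate divided by that of the best linear smoother with decreasing weights. For every square integrable function that is not a trigonometric polynomial, $\liminf\rho_n\le e$ and $\limsup\rho_n/\log n\le 0.2036\ldots$. Neither constant can be lowered. At every sample size, the risk is within a constant multiple of that of the best spline of any given order, up to a term of order $1/n$. A version of this last bound, with remainder $(\log n)/n$, holds for Matérn kriging in any dimension when the noise variance is known and the design is not clustered.

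*AMS 2020 subject classifications.* Primary 62G08; secondary 62C12, 62M30.

*Key words and phrases.* Nonparametric regression, marginal likelihood, empirical Bayes, oracle inequality, kriging, Pólya peaks.

## 1. Introduction

The smoothing parameter of a spline is usually chosen by generalized cross validation (GCV) or by maximizing the likelihood of a Gaussian model for the regression function. The standard objection to the second method is due to Wahba (1985). If the order $m$ is held fixed and the function is smoother than the model expects, likelihood undersmooths. Its mean square error can be of order $n^{-2m/(2m+1)}$ when GCV attains $n^{-4m/(4m+1)}$. Methods based on unbiased risk estimation have no such defect [Li (1986) and Kneip (1994)].

Stein (1993) made the order a continuous parameter and estimated it too. Working with linearized estimates, he concluded that likelihood then has a second-order advantage over GCV for functions whose Fourier coefficients follow a power law. Those are the functions that resemble the model, and in his simulations a change in one coefficient was enough to reverse the comparison. The question remains whether Wahba's objection survives estimation of the order. This paper answers it by finding how much likelihood can lose on a function that bears no relation to the model.

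Until Section 5 we use the customary idealization of $n$ equally spaced observations,

$$Y_j=g_j+\xi_j,\qquad g_j=n^{1/2}f_j,\qquad j=1,2,\ldots. \tag{1.1}$$

Here $f\in\ell^2$ is the sequence of Fourier coefficients, the $\xi_j$ are iid $N(0,1)$, and $n>0$ is real. The working model takes the $g_j$ to be independent $N(0,bj^{-\theta})$. It estimates $g_j$ by $h_jY_j$, where

$$h_j=\frac{bj^{-\theta}}{1+bj^{-\theta}},\qquad u_j=1-h_j,\qquad 0\le b<\infty,\quad 1\le\theta\le\infty. \tag{1.2}$$

A periodic spline of order $m$ corresponds to $\theta=2m$. The limiting value $\theta=\infty$, for which $h_j=0$ when $j\ge2$, is included so that the likelihood attains its maximum. Let $\hat h$ be any measurable minimizer over the family (1.2) of

$$L(h)=\sum_j\{-\log u_j-h_jY_j^2\}. \tag{1.3}$$

This is the exact maximum likelihood estimate, with no linearization and no upper limit on the order. Put $R_n=E\|\hat hY-g\|^2$, which is $n$ times the mean square error.

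A fixed sequence $h$ has risk $\sum(u_j^2g_j^2+h_j^2)$. Let $R_n^\circ$ be the infimum of this risk over (1.2). Let $R_n^*\le R_n^\circ$ be its infimum over all nonincreasing sequences in $[0,1]$, the risk of the monotone oracle [Beran and Dümbgen (1998)]. Write $\rho_n=R_n/R_n^*$, and let $\mathcal F$ be the set of $f\in\ell^2$ with infinitely many nonzero coordinates. The main results are

$$\max_{f\in\mathcal F}\ \liminf_{n\to\infty}\rho_n=e,\qquad \sup_{f\in\mathcal F}\ \limsup_{n\to\infty}\frac{\rho_n}{\log n}=c_*, \tag{1.4}$$

where

$$c_*=\max_{r\ge1}\left(\frac1r-e^{1-r}\right)=0.2036\ldots. \tag{1.5}$$

Both equalities remain true with $R_n^\circ$ in place of $R_n^*$. Thus estimating the order removes the polynomial loss for every function in $\mathcal F$. The logarithmic loss that remains is caused by bias, which is the reverse of what happens at a fixed order.

Most later work on likelihood for fixed functions frees one parameter at a time. Szabó, van der Vaart and van Zanten (2013) and Sniekers and van der Vaart (2015) study the scale. Knapik, Szabó, van der Vaart and van Zanten (2016) estimate the order alone and obtain Sobolev rates up to logarithms. Rousseau and Szabó (2017) describe posterior contraction in general families, up to slowly diverging factors, through prior small ball probabilities. Their benchmark is analogous to $Q_n^*$ of Section 2, which can be much larger than the oracle risk. Karvonen (2023) bounds the estimated smoothness when there is no noise.

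The closest work is that of Serra and Krivobokova (2017). They estimate both parameters from estimating equations, obtain minimax rates on Sobolev classes, and identify the limit of the estimated order under a polished tail condition. The results here compare the estimate with the oracle for each individual function, impose no condition on the tail, and give the exact constants.

Section 2 shows that the optimized likelihood criterion is asymptotically the integral of the risk with respect to $\log n$. For Bayes rules such identities are due to Guo, Shamai and Verdú (2005) and Verdú (2010). Section 3 gives bounds valid for every $n$. Section 4 contains (1.4), the first half of which uses the device of Pólya peaks [see Drasin and Shea (1972)]. Section 5 treats scattered observations. Proofs are in the Appendices. The letter $C$ denotes an absolute constant unless otherwise stated, and $C_\varepsilon$ depends only on $\varepsilon$.

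## 2. The likelihood and the risk

For $h$ in (1.2) define

$$B=\sum u_j^2g_j^2,\quad V=\sum h_j^2,\quad M=\sum u_jg_j^2,\quad P=\sum(-\log u_j-h_j),\quad Q=M+P. \tag{2.1}$$

A hat indicates evaluation at $\hat h$. The risk of a fixed $h$ is $B+V$. Likelihood aims instead at $Q$, which is twice the Kullback–Leibler divergence between the true and working laws of $Y$. Let $Q_n^*=\inf Q(h)$.

These two targets differ, but they are linked at the maximum of the likelihood. The likelihood equation for $b$ makes $\hat B+\hat V$ nearly equal to $\hat M$, and $M$ is the derivative of $Q$ with respect to $\log n$. This leads to the following result.

**PROPOSITION 2.1.** *For $f\in\ell^2$, $0<\varepsilon<1/2$ and $0<n_1<N$,*

$$(1-\varepsilon)\int_{n_1}^N R_n\frac{dn}n\le Q_N^*+C_\varepsilon\{1+\log(N/n_1)\}. \tag{2.2}$$

*If $f\in\mathcal F$, then $\int_1^N R_n\,dn/n\sim Q_N^*$ as $N\to\infty$.*

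The oracle obeys a similar identity. Let $m_1\ge m_2\ge\cdots$ be the successive slopes of the least concave majorant of the partial sums of $f_j^2$. The first formula below is a standard consequence of isotonic regression.

**PROPOSITION 2.2.** *For $f\in\mathcal F$, all the $m_j$ are positive, and*

$$R_n^*=\sum_j\frac{nm_j}{1+nm_j},\qquad \Lambda_N:=\int_0^NR_n^*\frac{dn}n=\sum_j\log(1+Nm_j)\le Q_N^*. \tag{2.3}$$

*In particular, $R_n^*\to\infty$ and $\Lambda_N/\log N\to\infty$.*

The comparison of accumulated risks is therefore reduced to a deterministic comparison of $Q_N^*$ with $\Lambda_N$.

## 3. Bounds for every sample size

Let $R_n(\theta)$ be the infimum over $b$ of the risk of (1.2) at a given $\theta$. This is the risk that GCV tries to attain when the order is fixed.

**THEOREM 3.1.** *For every $f\in\ell^2$ and $n>0$,*

$$E\hat V\le C(R_n^*+1), \tag{3.1}$$

$$R_n\le C\theta\{R_n(\theta)+1\}\qquad\text{for all }1\le\theta<\infty, \tag{3.2}$$

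$$R_n\le C(R_n^*+1)\log(2+n\|f\|^2). \tag{3.3}$$

By (3.1), the variance of the selected smoother is bounded in mean by a constant multiple of $R_n^*+1$. In this sense likelihood with an estimated order never undersmooths.

The reason for (3.2) is that doubling the order squares the signal-to-noise ratio. The term $M$ at order $2\theta$ is then at most twice the squared bias $B$ at order $\theta$. A likelihood confined to one order cannot make this move.

One consequence of (3.2) is the minimax rate on each Sobolev ball. If $\sum j^{2s}f_j^2\le A$ with $s>0$, taking $\theta=\max(1,s)$ gives $R_n=O(n^{1/(2s+1)})$ uniformly over the ball.

## 4. The loss of efficiency for a fixed function

**THEOREM 4.1.** *For every $f\in\mathcal F$,*

$$\liminf_{n\to\infty}\rho_n\le\liminf_{N\to\infty}\frac{\int_1^NR_n\,dn/n}{\int_1^NR_n^*\,dn/n}\le e. \tag{4.1}$$

*If $f_j^2=\exp(-e^j)$, then $\liminf R_n/R_n^\circ=\liminf\rho_n=e$.*

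The constant has a simple origin. Call $K=b^{1/\theta}$ the cutoff, so that $h_j\ge1/2$ exactly when $j\le K$. For large $K$ and $\theta$, the penalty $P$ is about $\theta K$. To accommodate a coefficient of order $n^{1/2}$ at frequency $x$, the model needs $\theta\log(K/x)\approx\log n$. The penalty is then about $(\log n)K/\log(K/x)$, which is least at $K=ex$. Likelihood therefore fits $e$ times as many coefficients as necessary. The theorem says that no function in $\mathcal F$ can keep the ratio above any constant larger than $e$.

The ratio can nevertheless be large at particular sample sizes.

**THEOREM 4.2.** *For every $f\in\mathcal F$, $\limsup\rho_n/\log n\le c_*$. For every $\delta>0$ there is an $f\in\mathcal F$ for which*

$$\limsup_{n\to\infty}\frac{R_n}{R_n^\circ\log n}\ge c_*-\delta.$$

In the example, a very large coefficient at frequency $x$ forces the fitted spectrum to be steep. A second coefficient, near frequency $33.5x$, is far above the noise level. Including it would raise the penalty by more than it improves the fit, so likelihood discards it. Stein (1993) observed in simulations that one low-frequency coefficient can govern the fit. The example shows that an effect of this kind can recur at arbitrarily large $n$.

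On a logarithmic scale of sample sizes, such episodes are rare.

**PROPOSITION 4.3.** *For every $f\in\mathcal F$,*

$$\limsup_{N\to\infty}\frac1{\log N\,\log\log N}\int_1^N\rho_n\frac{dn}n\le C.$$

## 5. Scattered observations

The order doubling behind (3.2) does not require the smoothers to commute. Let $x_1,\ldots,x_n$ be any points of $[0,1]^d$. We observe $y=f+\xi$, where now $f\in\mathbb R^n$ is the vector of function values and $\xi\sim N(0,I)$. For an even integrable function $s\ge0$, define the matrix

$$\Gamma[s]_{ik}=n^{-1}\int_{\mathbb R^d}s(\omega)e^{\mathrm i\omega\cdot(x_i-x_k)}\,d\omega.$$

The Matérn model has

$$s(\omega)=\Omega^{2\alpha}(\kappa^2+|\omega|^2)^{-\alpha}.$$

Its smoothness is $\alpha-d/2$, its range is $1/\kappa$, and $\Omega$ sets its variance and plays the part of the cutoff. Put $U=(I+\Gamma[s])^{-1}$ and $H_{\alpha,\Omega,\kappa}=I-U$, the kriging smoother. Let $\hat H$ be obtained by minimizing $y'Uy-\log\det U$ over

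$$d/2+1/n\le\alpha\le n,\qquad|\log\Omega|\le n,\qquad|\log\kappa|\le n. \tag{5.1}$$

Define $D(\Omega)$ to be $\Omega^d/n$ times the largest number of design points in a cube of side $1/\Omega$. For a regular grid, $D(\Omega)\le2^d$ when $1\le\Omega\le n^{1/d}$. More generally, $D(\Omega)$ is bounded on this range whenever the points are separated by a fixed multiple of $n^{-1/d}$.

**THEOREM 5.1.** *Let $\alpha>d/2$ and $n\ge2\alpha$. There is a constant $C$, depending only on $\alpha$ and $d$, such that for every design, every $f\in\mathbb R^n$ and all $1\le\kappa\le\Omega\le n$,*

$$E\|\hat Hy-f\|^2\le C\,D(\Omega)^2\,E\|H_{\alpha,\Omega,\kappa}\,y-f\|^2+C\log n.$$

No smoothness is assumed of $f$, and the right-hand side contains the actual risk of the competing predictor. The sharp constants of Section 4 are proved only for (1.1), and all the results take the noise variance as known.

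# APPENDICES

## Appendix A. Proof of the results from Section 2

Put $K=b^{1/\theta}$ for $\theta<\infty$, $K=1$ for $\theta=\infty$, and $K_1=\max(K,1)$. Directly from (1.2),

$$h_j\le\min(1,K_1/j),\qquad V\le2K_1,\qquad K\le1+4V,\qquad V\le2P. \tag{A.1}$$

**LEMMA A.1.** *Let $\theta<\infty$. Then*

$$P\le K\Big(\theta-\frac{\theta-1}{\theta+1}\Big)\le\theta K. \tag{A.2}$$

*Moreover,*

$$P\ge\theta(K-1-\log K)-K\quad(K\ge1),\qquad P\ge\theta K/25\quad(K\ge10). \tag{A.3}$$

PROOF. We have $P=\sum\psi\{(K/j)^\theta\}$, where $\psi(z)=\log(1+z)-z/(1+z)$ is increasing. Comparing the sum with an integral gives

$$P\le K(\theta-1)\frac{\pi/\theta}{\sin(\pi/\theta)},$$

the right side being $K$ when $\theta=1$. For $0<p<1$, convexity gives

$$-\sum_{k\ge2}\log(1-p^2/k^2)\le p^2\log2\le\log(1+p^2).$$

The product formula for the sine then yields Redheffer's inequality, $\sin(\pi p)/(\pi p)\ge(1-p^2)/(1+p^2)$. Taking $p=1/\theta$ proves (A.2).

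The first part of (A.3) follows from $\psi(z)\ge\log z-1$ and $\sum_{j\le K}\log(K/j)\ge\int_1^K\log(K/x)\,dx$. It implies the second part when $\theta\ge4$. For $\theta<4$, use $P\ge\psi(1)\lfloor K\rfloor$ and $\psi(1)>0.19$. □

**LEMMA A.2.** *There is a random variable $\Xi\ge1$, with each moment bounded independently of $g$, such that*

$$\Big|\sum w_jg_j\xi_j\Big|\le\Xi\Big(1+\sum w_jg_j^2\Big)^{2/3},\qquad\Big|\sum v_j(\xi_j^2-1)\Big|\le\Xi A^{2/3}.$$

*These bounds hold simultaneously for all nondecreasing $w$ with values in $[0,1]$, all $A\ge1$, and all nonincreasing $v$ with $0\le v_j\le\min(1,A/j)$.*

PROOF. The sums $W_k=\sum_{j\ge k}g_j\xi_j$ have the law of a Brownian motion at the times $G(k)=\sum_{j\ge k}g_j^2$. Let $S_k=\sum_{j\le k}(\xi_j^2-1)$, and put

$$\Xi=1+\sup_k\frac{|W_k|}{\{1+G(k)\}^{2/3}}+3\sup_k\frac{|S_k|}{k^{2/3}}.$$

Doob's inequality on dyadic blocks bounds the moments of $\Xi$.

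With $w_0=0$, summation by parts gives $\sum w_jg_j\xi_j=\sum(w_k-w_{k-1})W_k$. Jensen's inequality now proves the first bound. Similarly, the second sum is $\sum(v_k-v_{k+1})S_k$, whose absolute value is at most

$$\frac\Xi3\int_0^\infty\min(1,A/x)\,d(x^{2/3})=\Xi A^{2/3}.\qquad\square$$

After adding a term that does not depend on $h$, the criterion (1.3) becomes $Q(h)+Z(h)$, where

$$Z(h)=2\sum u_jg_j\xi_j-\sum h_j(\xi_j^2-1).$$

Lemma A.2 applies with $w=u,u^2$ and $v=h,h^2$, and hence also controls sums with weights $hu=u-u^2=h-h^2$. By (A.1), all these noise sums are bounded by $C\Xi(1+M+V)^{2/3}$. Young's inequality gives, simultaneously for all $h$,

$$|Z(h)|\le\varepsilon Q(h)+C_\varepsilon\Xi^3. \tag{A.4}$$

The same summations by parts show that the series for $L$ and for $b\,\partial L/\partial b$ converge uniformly when $b$ is bounded, even at $\theta=1$. Thus $L$ is continuous. Since $Q\ge\psi(b)$, (A.4) shows that $L\to\infty$ as $b\to\infty$, uniformly in $\theta$. A minimizer therefore exists almost surely.

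**LEMMA A.3.** *For $0<\varepsilon<1/2$, each of*

$$\big|\|\hat hY-g\|^2-\hat M\big|,\qquad|\hat M-\hat B-\hat V|,\qquad|Z(\hat h)|,\qquad\Big|\sum\hat u_jg_j\xi_j\Big|$$

*is at most $\varepsilon\hat M+C_\varepsilon\Xi^3$. Moreover, simultaneously for all $h$,*

$$\hat M+\hat P\le(1+\varepsilon)Q(h)+\varepsilon\hat M+C_\varepsilon\Xi^3. \tag{A.5}$$

*In particular, $R_n\le C(Q_n^*+1)$.*

PROOF. The likelihood equation for $b$ is

$$\sum\hat h_j\hat u_j(Y_j^2-1)=\hat V,$$

and it holds trivially if $\hat b=0$. Since $\sum h_ju_jg_j^2=M-B$, it gives

$$|\hat M-\hat B-\hat V|\le C\Xi(1+\hat M+\hat V)^{2/3}.$$

Hence $\hat V\le2\hat M+C\Xi^3$. Every noise sum at $\hat h$ is therefore at most $\varepsilon\hat M+C_\varepsilon\Xi^3$, for any $\varepsilon$. Also,

$$\|hY-g\|^2=B+V+\sum h_j^2(\xi_j^2-1)-2\sum h_ju_jg_j\xi_j.$$

This proves the four bounds. Finally, (A.5) follows from $\hat Q+Z(\hat h)\le Q(h)+Z(h)$ and (A.4). □

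PROOF OF PROPOSITION 2.2. The majorant has the same limit as the partial sums, and it touches them wherever its slope changes. Hence $m$ is positive and summable, its level sets are finite, and $m_j$ and $f_j^2$ have the same sum over each level set. Consequently,

$$\sum f_j^2\,\chi(m_j)=\sum m_j\,\chi(m_j) \tag{A.6}$$

for any nonnegative function $\chi$.

The tail sums of $f_j^2$ dominate those of $m_j$. Thus $\sum w_jf_j^2\ge\sum w_jm_j$ for every nonnegative nondecreasing $w$. Taking $w=u^2$ and minimizing each term shows that $R_n^*\ge\sum nm_j/(1+nm_j)$. By (A.6), equality holds for $u_j=1/(1+nm_j)$. Integration gives the formula for $\Lambda_N$.

Taking $w=u$ instead gives

$$Q\ge\sum(Nm_ju_j+u_j-1-\log u_j)\ge\Lambda_N.\qquad\square$$

PROOF OF PROPOSITION 2.1. Keep $\xi$ fixed, put $n=e^t$, and define

$$\mu(t)=\min_h\{Q(h)+Z(h)\}=\min_h\Big\{e^t\sum u_jf_j^2+2e^{t/2}\sum u_jf_j\xi_j+P(h)-\sum h_j(\xi_j^2-1)\Big\}.$$

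The functions being minimized are locally Lipschitz in $t$, uniformly in $h$, by Lemma A.2. So $\mu$ is locally Lipschitz. At a point of differentiability, its derivative equals that of any function attaining the minimum. Thus, for almost every $t$,

$$\mu'(t)=\hat M+\sum\hat u_jg_j\xi_j.$$

Lemma A.3, with $\varepsilon$ rescaled, shows that $\mu'(t)$ differs from the loss $\|\hat hY-g\|^2$ by at most $\varepsilon$ times the loss plus $C_\varepsilon\Xi^3$. Integrating and taking expectations,

$$\Big|E\mu(\log N)-E\mu(\log n_1)-\int_{n_1}^NR_n\frac{dn}n\Big|\le\varepsilon\int_{n_1}^NR_n\frac{dn}n+C_\varepsilon\log\frac N{n_1}.$$

Since $EZ(h)=0$ for fixed $h$, (A.4) gives

$$(1-\varepsilon)Q_n^*-C_\varepsilon\le E\mu(\log n)\le Q_n^*.$$

These two displays prove (2.2). They also prove the second assertion, because $\log N=o(Q_N^*)$ by Proposition 2.2. □

## Appendix B. Proof of the results from Section 3

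Recall that $G(J)=\sum_{j\ge J}g_j^2$. Any nonincreasing $h$ has risk at least

$$Jh_J^2+G(J)u_J^2\ge\frac{JG(J)}{J+G(J)}.$$

It follows that, for $\eta>0$,

$$G(J)\le J/\eta\qquad\text{when }J=\lfloor(1+\eta)R_n^*\rfloor+1. \tag{B.1}$$

We also need the following bound, for any positive integer $J$:

$$\hat M\le3\hat V+2G(J)+C\Xi^3\qquad\text{if }\hat K\ge J. \tag{B.2}$$

If $\hat\theta=\infty$, then $J=1$ and (B.2) is trivial. Otherwise $\hat u_j\le\hat h_j$ for $j\le J$, so $\hat B\le(\hat M-\hat B)+G(J)$. Hence $\hat M\le2(\hat M-\hat B)+G(J)$, and Lemma A.3 with $\varepsilon=1/6$ gives (B.2).

PROOF OF THEOREM 3.1. Take $\eta=1$ in (B.1). We show that

$$\hat V\le C(R_n^*+1+\Xi^3), \tag{B.3}$$

which implies (3.1). If $\hat K\le10^4J$, this follows from (A.1).

Otherwise, consider the smoother $h'$ with order $2\hat\theta$ and cutoff $(\hat KJ)^{1/2}$. For $j\le J$,

$$2\hat\theta\log\frac{(\hat KJ)^{1/2}}j\ge\hat\theta\log\frac{\hat K}j,$$

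so $u_j'\le\hat u_j$. Therefore $M(h')\le\hat M+J$. By Lemma A.1, $P(h')\le\hat\theta\hat K/50\le\hat P/2$. Substitution in (A.5) gives

$$\tfrac12(1-\varepsilon)\hat P\le2\varepsilon\hat M+2J+C_\varepsilon\Xi^3.$$

By (B.2), $\hat M\le6\hat P+2J+C\Xi^3$. Taking $\varepsilon=1/100$ yields $\hat P\le C(J+\Xi^3)$, and (B.3) follows.

For (3.2), let $h$ have parameters $(b,\theta)$ and let $h'$ have parameters $(b^2,2\theta)$. They have the same cutoff. Since $1/(1+z^2)\le2/(1+z)^2$, we have $u_j'\le2u_j^2$. Thus

$$Q(h')\le2B(h)+2\theta K\le2B(h)+2\theta\{1+4V(h)\}.$$

Now minimize over $b$ and apply Lemma A.3.

For (3.3), take $K=eJ$ and $\theta=\max(1,\log\|g\|^2)$. Then $u_j\le e^{-\theta}$ for $j\le J$, so

$$Q\le1+J+e\theta J. \tag{B.4}$$

Lemma A.3 again completes the proof. □

## Appendix C. Proof of the results from Section 4

Define

$$k(s)=\#\{j:m_j\ge e^{-s}\},\qquad s_j=-\log m_j.$$

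The function $k$ is nondecreasing, right continuous and unbounded. It vanishes for $s<s_1$ and satisfies $k(s)\le e^s\|f\|^2$. Also $j\le k(s_j)$. With $\varphi(y)=1/(1+e^{-y})$, the weights (1.2) are $u_j=\varphi\{\theta\log(j/K)\}$.

PROOF OF (4.1). By Propositions 2.1 and 2.2, the second inequality in (4.1) amounts to $\liminf Q_N^*/\Lambda_N\le e$. The first inequality holds because the denominator in (4.1) diverges.

Fix $\varepsilon>0$. We first find arbitrarily large $a$, and for each of them a finite $\theta\ge1$, such that

$$\varphi\Big\{\theta\log\frac{k(s)}{k(a)}-\theta\Big\}\le(1+\varepsilon)\,\varphi(s-a-\theta)\qquad\text{for all }s\ge s_1. \tag{C.1}$$

Let $\beta=\limsup_{s\to\infty}s^{-1}\log k(s)$, so that $0\le\beta\le1$.

If $\beta=0$, let $a$ maximize $k(s)e^{-s/\theta}$. Then (C.1) holds with $\varepsilon=0$. Since $k$ is unbounded, $a\to\infty$ as $\theta\to\infty$.

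If $\beta>0$, take $\beta/2<\beta_1<\beta<\beta_2$. The function $k(s)e^{-\beta_1s}$ is unbounded, so there are arbitrarily large $a_0$ at which it is at least as large as at every earlier point. Let $a$ maximize $k(s)e^{-\beta_2s}$ over $s\ge a_0$. Then

$$k(s)\le k(a)e^{\beta_1(s-a)}\quad(s\le a),\qquad k(s)\le k(a)e^{\beta_2(s-a)}\quad(s\ge a).$$

For $a_0\le s\le a$, the first bound follows from the choice of $a$. For $s<a_0$, it then follows from the choice of $a_0$.

Put $\theta=1/\beta_1$. Now (C.1) holds for $s\le a$. It also holds for $s>a$ when $r=\beta_2/\beta_1$ is close enough to 1, since

$$\sup_{y>0}\frac{\varphi(ry-\theta)}{\varphi(y-\theta)}\to1\qquad\text{as }r\downarrow1,$$

uniformly in $\theta\le2/\beta$.

Given (C.1), take $N=e^{a+\theta}$, and consider the smoother with order $\theta$ and cutoff $K=ek(a)$. Applying (C.1) at $s=s_j$ gives $u_j\le(1+\varepsilon)/(1+Nm_j)$. By (A.6), at sample size $N$ we have $M\le(1+\varepsilon)R_N^*$. It remains to show that

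$$P\le e\Lambda_N-R_N^*, \tag{C.2}$$

for then $Q_N^*\le(1+\varepsilon)e\Lambda_N$.

The function $e\log(1+z)-z/(1+z)$ is nonnegative and increasing, and $Nm_j\ge e^\theta$ for $j\le k(a)$. Writing $w=e^{-\theta}$ and using $\log(1+w)\ge w/(1+w)$,

$$\frac{e\Lambda_N-R_N^*}{ek(a)}\ge\theta+\log(1+w)-\frac{e^{-1}}{1+w}\ge\theta-\frac{1-e^{-(\theta-1)}}e.$$

Since $1-e^{-y}\le2y/(2+y)$ for $y\ge0$, and $2<e$, the last expression is at least $\theta-(\theta-1)/(\theta+1)$. Thus (C.2) follows from (A.2). □

Both examples rest on one lemma.

**LEMMA C.1.** *Let $\ell=\log n$. Suppose that, along a sequence $n\to\infty$, there are integers $x\to\infty$ and a constant $q$ with*

$$\log x=o(\ell),\qquad R_n^*=O(x),\qquad\log g_x^2\ge\{1-o(1)\}\ell,\qquad Q_n^*\le\{q+o(1)\}\ell x.$$

*Then $\hat\theta\to\infty$ in probability. Moreover, $\hat y=\hat K/x$ exceeds 1 with probability tending to 1, and $\hat y/\log\hat y\le q+o_P(1)$.*

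PROOF. By (A.5), $\hat Q\le\{q+o_P(1)\}\ell x$. Since $\hat u_xg_x^2\le\hat Q$, with probability tending to 1 we have $\hat\theta<\infty$ and

$$\hat\theta\log\hat y\ge\{1-o_P(1)\}\ell.$$

By (B.3) and (A.1), $\hat y=O_P(1)$, so $\hat\theta\to\infty$ in probability. Now (A.3) gives

$$\hat P\ge\{1-o_P(1)\}\hat\theta\hat K\ge\{1-o_P(1)\}\ell x\,\frac{\hat y}{\log\hat y}.$$

The result follows from $\hat P\le\hat Q$. □

Projection on the first $J$ coordinates is the limit of (1.2) with $K=J+1/2$ as $\theta\to\infty$. Hence $R_n^\circ\le J+G(J+1)$.

PROOF OF THE LAST ASSERTION OF THEOREM 4.1. Let $J=\log\ell$ and $x=\lfloor J-J^{1/2}\rfloor$. For large $n$, $\sum_{j\ge J+1}g_j^2\le1$, so $R_n^\circ\le J+2$. Also $\log g_x^2=\ell-e^x\sim\ell$. The choice $K=e(J+1)$, $\theta=\ell$ gives

$$Q\le\|f\|^2+1+e\ell(J+1).$$

Lemma C.1 therefore applies with $q=e$.

On $(1,\infty)$, the function $y/\log y$ has its unique minimum $e$ at $y=e$, and it tends to infinity at both ends. Hence $\hat K/x\to e$ in probability. Since $\hat\theta\to\infty$, we get $\hat V\ge\{e-o_P(1)\}x$. By Lemma A.3, the loss obeys the same lower bound. Fatou's lemma gives $\liminf R_n/R_n^\circ\ge e$, and (4.1) gives the reverse inequality. □

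PROOF OF THE LOWER BOUND IN THEOREM 4.2. Let $r_*$ attain the maximum in (1.5). Put $y_*=e^{r_*}$, which exceeds $e$, and assume $\delta<c_*$. Start with $J_0=n_0=1$ and choose, successively:

- an integer $x_i>J_{i-1}$, and $J_i=\lceil y_*x_i\rceil$;
- a number $0<w_i\le2^{-i}/n_{i-1}$;
- $n_i\ge2n_{i-1}$ so large that $\log(J_i/w_i)\le(\log n_i)/i$ and $J_i\log n_i\le n_iw_i$.

Set

$$f_{x_i}^2=w_i,\qquad f_{J_i}^2=(c_*-\delta)\frac{J_i\log n_i}{n_i},$$

and let all other coefficients be zero. Then $\|f\|^2\le2$.

Take $n=n_i$ and drop the subscript. We have $G(J+1)\le2$, so $R_n^\circ\le J+2$. The choice $K=ex$, $\theta=\ell$ has $u_j\le1/n$ for $j\le x$. Therefore

$$Q_n^*\le4+(c_*-\delta)\ell J+e\ell x=\Big\{\frac{y_*}{\log y_*}-\delta y_*+o(1)\Big\}\ell x.$$

The function $y/\log y$ is increasing for $y\ge e$. Lemma C.1 thus shows that, for some $\delta'>0$, $\hat K\le(1-\delta')J$ with probability tending to 1. Since $\hat\theta\to\infty$, it follows that $\hat u_J\to1$ in probability. Hence $\hat M\ge\{c_*-\delta-o_P(1)\}\ell J$. Lemma A.3 and Fatou's lemma complete the proof. □

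PROOF OF THE UPPER BOUND IN THEOREM 4.2. In this proof put $\ell=\log\|g\|^2$, so that $\ell\sim\log n$. Take $\eta=\ell^{-1/2}$ in (B.1). Then $J\sim R_n^*\to\infty$ and $G(J)\le\ell^{1/2}J$. By Lemma A.3, it suffices to prove that for every $\varepsilon$ and all large $n$,

$$\hat M\le(c_*+C\varepsilon)\ell J+C_\varepsilon\Xi^3. \tag{C.3}$$

All $o(\cdot)$ terms below are deterministic.

By (A.5) and (B.4), $\hat M\le C(\ell J+\Xi^3)$. We may therefore assume $\Xi^3\le\ell J$, so that $\hat M\le C\ell J$. If $\hat K\ge J$, then (C.3) follows from (B.2) and (B.3).

Suppose $\hat K<J$, and put

$$x=\max(e^{-5}J,\ \hat Ke^{-\ell/\hat\theta})<J.$$

We claim that

$$\hat u_j\ge\frac12\exp\Big\{-\ell\,\frac{\log(J/j)}{\log(J/x)}\Big\}\qquad\text{for }x\le j\le J. \tag{C.4}$$

If $\hat b=0$ or $\hat\theta=\infty$, then $\hat u_j=1$ on this range. Otherwise, $\hat\theta\log(\hat K/j)$ is affine in $\log j$, is at most $\ell$ at $j=x$, and is negative at $j=J$. This proves (C.4).

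Define a competitor $h'$ by

$$J'=\max(J,ex),\qquad\theta'=\frac\ell{\log(J'/x)},\qquad K'=J'\ell^{1/\theta'}.$$

Then $\ell/5\le\theta'\le\ell$, $K'=\{1+o(1)\}J'$, and $u_j'\le\ell^{-1}(j/J')^{\theta'}$. Thus $u_j'\le e^{-\ell}$ for $j\le x$. Since $J'\ge J$, (C.4) gives $u_j'\le2\hat u_j/\ell$ for $x\le j\le J$. Consequently,

$$M(h')\le1+2\hat M/\ell+G(J)=o(\ell J),\qquad P(h')\le\{1+o(1)\}\frac{\ell J'}{\log(J'/x)}.$$

By (A.5), it remains to show that $P(h')-\hat P\le\{c_*+o(1)\}\ell J$.

If $x=e^{-5}J$, this holds because $P(h')\le\{1+o(1)\}\ell J/5$. Indeed $c_*>1/5$, as is seen by taking $r=3.5$ in (1.5).

Otherwise $x=\hat Ke^{-s}$, where $s=\ell/\hat\theta<5$ and $\hat K>e^{-5}J$. Then (A.3) gives

$$\hat P\ge\{1-o(1)\}\hat\theta\hat K=\{1-o(1)\}\ell x\,\frac{e^s}s\ge\{1-o(1)\}e\ell x.$$

Hence

$$P(h')-\hat P\le\ell\Big\{\frac{J'}{\log(J'/x)}-ex\Big\}+o(\ell J).$$

The expression in braces is zero if $J'=ex$. If $J'=J$, it equals $J(1/r-e^{1-r})$ with $r=\log(J/x)\ge1$, which is at most $c_*J$. □

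PROOF OF PROPOSITION 4.3. For $n=e^t$ and $\theta\ge1$, take

$$K=\sup_{s\le t}k(s)e^{(t-s)/\theta}.$$

If $s_j\le t$, then $u_j\le1/(1+nm_j)$. If $s_j>t$, then $u_j\le1\le2/(1+nm_j)$. By (A.6) and (A.2),

$$Q_n^*\le2R_n^*+\theta\sup_{s\le t}k(s)e^{(t-s)/\theta}. \tag{C.5}$$

Write $R^*(t)$ for $R_n^*$ at $n=e^t$. By (2.3), $k(t)\le2R^*(t)$, and the derivative of $\log R^*(t)$ lies in $(0,1]$. Put $t_0=s_1$ and $r_0=R^*(t_0)\ge1/2$. Define $t_i$ by $R^*(t_i)=r_0e^i$.

Given $T=\log N>t_0$, choose $I$ with $t_I<T\le t_{I+1}$, and redefine $t_{I+1}=T$. Then $I\le T-t_0$. For $0\le i\le I$, let $\tau_i=t_{i+1}-t_i$ and

$$\theta_i=1+\sum_{l=0}^i\frac{\tau_l}{i+1-l}.$$

For $l\le i$ we have $t_{i+1}-t_l\le(i+1-l)\theta_i$. So, at $t=t_{i+1}$ and $\theta=\theta_i$, the supremum in (C.5) is at most $2r_0e^{i+2}$. Since $\tau_i\le\theta_i$, (2.2) shows that the integral of $\rho_n\,dn/n$ over $t_i\le\log n\le t_{i+1}$ is at most $C\theta_i$. Finally,

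$$\sum_{i\le I}\theta_i\le I+1+(T-t_0)\{1+\log(I+1)\}.$$

The range $1\le n\le e^{t_0}$ contributes only a constant. □

## Appendix D. Proof of Theorem 5.1

Constants here may depend on $d$ and on the fixed value of $\alpha$ in the theorem. Matrix inequalities refer to the positive semidefinite order. For a member $U=I-H$ of the family (5.1), put

$$Q(U)=f'Uf-\log\det U-\operatorname{tr}H,\qquad A(U)=f'Uf+\operatorname{tr}H^2\le2Q(U).$$

The criterion being minimized is $\|\xi\|^2+Q(U)+Z(U)$, where

$$Z(U)=2\xi'Uf-(\xi'H\xi-\operatorname{tr}H).$$

*Step 1. Reduction to $Q$.* We show that

$$E\|\hat Hy-f\|^2\le C\inf_UQ(U)+C\log n. \tag{D.1}$$

This is a resolvability bound of the familiar kind [Barron and Cover (1991)].

Let $\delta=1/(100n)$ and $W=\exp(C_0n^4)$. Throughout (5.1),

$$\int_{|\omega|>W}s(\omega)\,d\omega\le Cne^{2n^2}W^{-2/n}\le\delta/8$$

if $C_0$ is large enough. This integral is the trace of the corresponding part of $\Gamma[s]$. On $|\omega|\le W$, the derivatives of $\log s$ with respect to $\alpha$, $\log\Omega$ and $\log\kappa$ are $O(n^4)$. A grid with mesh a small multiple of $n^{-5}$ therefore has $O(n^{18})$ points, and for every $U$ it contains a $U'$ with

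$$-\delta U\le U'-U\le\delta U. \tag{D.2}$$

For a fixed positive semidefinite matrix $S\le I$, Lemma 1 of Laurent and Massart (2000) gives

$$|\xi'S\xi-\operatorname{tr}S|\le2(x\operatorname{tr}S^2)^{1/2}+2x$$

with probability at least $1-2e^{-x}$. Combine this with the Gaussian tail bound and a union bound. We obtain a random variable $X\ge0$ with $EX\le C\log n$ such that, at every grid point,

$$|Z(U')|\le A(U')/8+X,\qquad\|H'\xi\|^2\le2\operatorname{tr}H'^2+X.$$

By (D.2),

$$A(U')\le(1+\delta)A(U)+1,\qquad|Z(U)-Z(U')|\le\delta A(U)+2\delta\|\xi\|^2+1,$$

and $\|(H-H')\xi\|\le\delta\|\xi\|$. Hence there is a $\Delta$ with $E\Delta\le C\log n$ such that, for all $U$,

$$|Z(U)|\le A(U)/4+\Delta,\qquad\|Hy-f\|^2\le CA(U)+\Delta.$$

For any fixed $U$, it follows that $Q(\hat U)/2\le Q(U)+Z(U)+\Delta$. Taking expectations proves (D.1).

Now fix $(\alpha,\Omega,\kappa)$ as in the theorem, with associated $s$, $U$ and $H$. Write $D=D(\Omega)$, and note that $D\ge2^{-d}$. The function $s^2$ is the Matérn spectrum with parameters $(2\alpha,\Omega,\kappa)$, which satisfy (5.1). Put $U_2=(I+\Gamma[s^2])^{-1}$. The risk of $Hy$ is $\|Uf\|^2+\operatorname{tr}H^2$. By (D.1), it is therefore enough to prove

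$$f'U_2f\le CD^2\|Uf\|^2,\qquad-\log\det U_2\le C\Omega^d\le CD^2\operatorname{tr}H^2. \tag{D.3}$$

*Step 2. The quadratic form.* For $r\ge1$, the indicator of $\{|\omega|\le r\Omega\}$ is at most $\exp\{1-|\omega|^2/(r\Omega)^2\}$. The matrix generated by this Gaussian has nonnegative entries bounded by

$$Cn^{-1}(r\Omega)^d\exp(-\Omega^2|x_i-x_k|^2/4).$$

Summing each row over cubes of side $1/\Omega$ gives

$$\|\Gamma[1_{\{|\omega|\le r\Omega\}}]\|\le Cr^dD. \tag{D.4}$$

Split $s=s_{\rm lo}+s_{\rm hi}$ at $|\omega|=\Omega$. Applying (D.4) to dyadic shells, and using $2\alpha>d$, we get $\|\Gamma[s_{\rm hi}]\|\le CD$.

Let $v=Uf$, so that $f=v+\Gamma[s_{\rm hi}]v+w$ with $w=\Gamma[s_{\rm lo}]v$. For any $z$, the Cauchy–Schwarz inequality in $\omega$ and (D.4) give

$$(z'w)^2\le(z'\Gamma[s^2]z)\,(v'\Gamma[1_{\{|\omega|\le\Omega\}}]v)\le CD\,(z'U_2^{-1}z)\|v\|^2.$$

Taking $z=U_2w$ shows that $w'U_2w\le CD\|v\|^2$. Since $U_2\le I$, the first part of (D.3) follows.

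*Step 3. The variance.* As $\kappa\le\Omega$, we have $s\ge s_0$, where $s_0(\omega)=\exp(-\alpha|\omega|^2/\Omega^2)$. The row sums again give $\|\Gamma[s_0]\|\le CD$.

Divide the unit cube into at most $(2\Omega)^d$ cells of side at most $1/\Omega$. At least $n^2/(2\Omega)^d$ ordered pairs $(i,k)$ share a cell. For each such pair, $\Gamma[s_0]_{ik}\ge\Omega^d/(Cn)$. By monotonicity of eigenvalues,

$$\operatorname{tr}H^2\ge\frac{\operatorname{tr}\Gamma[s_0]^2}{(1+\|\Gamma[s_0]\|)^2}\ge\frac{\Omega^d}{CD^2}.$$

*Step 4. The determinant.* We use the fact that $\log\det(I+\cdot)$ is increasing, subadditive and at most the trace on positive semidefinite matrices. First we show that, for $\lambda\ge1$ and $a\ge1$,

$$\log\det(I+a\Gamma[1_{\{|\omega|\le\lambda\}}])\le C\lambda^d\log^{d+1}(2+a). \tag{D.5}$$

Write $\Gamma[1_{\{|\omega|\le\lambda\}}]=\Phi\Phi^*$, where $\Phi$ has kernel $n^{-1/2}e^{\mathrm i\omega\cdot x_i}$ on the ball. Divide the unit cube into at most $(2\lambda)^d$ cells of side at most $1/\lambda$. In each cell, replace the exponential by its Taylor polynomial in $x$ of degree less than $q=\lceil\log(2+a)\rceil$.

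This gives $\Phi=\Phi_0+\Phi_1$, where $\Phi_0$ has rank at most $p=(2\lambda q)^d$. In Hilbert–Schmidt norm,

$$\|\Phi_0\|_{\rm HS}^2\le C\lambda^d,\qquad a\|\Phi_1\|_{\rm HS}^2\le Ca\lambda^d\frac{d^q}{(q!)^2}\le C\lambda^d.$$

Since $\Phi\Phi^*\le2\Phi_0\Phi_0^*+2\Phi_1\Phi_1^*$, the left side of (D.5) is at most $p\log(1+Ca)+C\lambda^d$. This proves (D.5).

The frequencies $|\omega|>\Omega$ contribute at most $\int s_{\rm hi}^2\le C\Omega^d$ to $-\log\det U_2$. For the others, put $\lambda_k=2^{-k}\Omega$. Use the shells $\lambda_k/2<|\omega|\le\lambda_k$, ending with the whole ball when $1\le\lambda_k<2$. Since $\kappa\ge1$, we have $s^2\le2^{4\alpha(k+1)}$ on the $k$th piece. By (D.5), these pieces contribute at most

$$C\Omega^d\sum_{k\ge0}2^{-kd}(k+1)^{d+1}\le C\Omega^d.$$

This completes the proof of (D.3) and of the theorem. □
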